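# Context Collapse Revisited

Claude

*Autonomous unpublished manuscript*

**Short Proofs for Model Collapse and In-Context Learning**

## Abstract

This paper gives short proofs of two results from Ott's thesis *Context Collapse*: its main theorem on **Gaussian fitting** and its phase transition for **in-context learning**.

For *Gaussian fitting*, we project onto a line and follow the standard deviation. One telescoping sum shows both that the variance collapses when the reciprocal sample sizes are not summable and that the mean is always bounded in $L^1$. The theorem then follows from Doob's convergence theorem.

For *in-context learning*, we determine the global minimisers of the weight-tied loss with two layers in dimension two. A comparison inequality and one-variable convexity replace the computer algebra of the original proof, and the critical context length $15$ can be checked by hand.

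# 1 Introduction

## 1.1 Background

A generative model that is repeatedly refitted to its own samples may lose its diversity, a phenomenon known as *model collapse* [Shu+24]. The basic example fits a Gaussian to $M_i$ samples from the previous Gaussian. The main theorem of Ott [Ott26, Theorem 3.4.1] states that this process always converges almost surely, and that its covariance vanishes with probability one exactly when $\sum_i 1/M_i=\infty$.

The other principal result of that thesis concerns *in-context learning* (ICL), where a transformer solves a task from $n$ examples in its prompt. For a two-layer linear transformer with tied weights in dimension two, the optimal weight matrix is scalar for $n<15$ and has a nonzero skew-symmetric part for $n\ge15$ [Ott26, Theorem 2.5.7].

## 1.2 Motivation

The original proof of the first theorem follows the trace of the covariance, whose transition law depends on the whole spectrum. It splits the trace into a $\chi^2$ product and a martingale with Dirichlet weights. Digamma and trigamma estimates, Kolmogorov's criterion and Kronecker's lemma then give a pathwise decay rate. This rate is used to control the quadratic variation of the mean.

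The original proof of the second theorem classifies the stationary points of a quartic in three variables and examines a Hessian. Several steps are delegated to symbolic software.

We know of no other proof of either theorem at full strength. Our aim is to prove both without this machinery.

## 1.3 Contributions

**Contributions for model collapse** Section 2 proves the main theorem in every dimension and for every sequence $M_i\ge2$, including singular initial covariances. Let $s_i$ be the standard deviation and $m_i$ the displacement of the mean in a fixed direction. The proof rests on the bounds
$$\sum_{i\ge1}\frac{\mathbb E s_{i-1}}{M_i}\le4s_0
\qquad\text{and}\qquad
\mathbb E\sqrt{m_i^2+s_i^2}\le3s_0 ,$$
where the second follows from the first by Jensen's inequality. We need no Wishart theory, strong law, pathwise rate or quadratic variation criterion.

**Contributions for ICL** Section 3 proves the phase transition, including uniqueness and the exact description of the minimisers.

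The two sections are independent and have separate notation. Neither assumes any result of [Ott26].

# 2 Model collapse

## 2.1 Relation to existing work

Collapse for a constant sample size was shown by Alemohammad et al. [Ale+23] and Shumailov et al. [Shu+24]. The martingale viewpoint and the second-moment calculations below come from these works and [Ott26].

Taking square roots of a product martingale is Kakutani's device [Kak48]. It was applied to Gaussian fitting with constant sample size by Bertrand et al. [Ber+24] and by Suresh, Thangaraj, and Khandavally [STK24]. The latter obtain, in dimension one, essentially the contraction in Lemma 2.2. They also use the squared mean plus the variance as a martingale in a mixture model. For the Gaussian model, they remark that $L^1$-boundedness of the mean is not apparent. Proposition 2.3 supplies this bound for all sample sizes, and it is the main new step.

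Xu, He, and Cheng [XHC25] study growing sample sizes for general parametric estimators. Turgeman and Tirer [TT26] give a sharp criterion for a different Gaussian process, in which data accumulate and real samples keep arriving.

## 2.2 Gaussian fitting

Let $\mathcal P_0=\mathcal N(\mu_0,\Sigma_0)$ on $\mathbb R^d$, with $\Sigma_0$ positive semidefinite and nonzero. Fix integers $M_i\ge2$. Given the past $\mathcal F_{i-1}$, draw $M_i$ independent samples from $\mathcal P_{i-1}$. Let $\mu_i$ be their mean and $\Sigma_i$ their unbiased sample covariance, and put $\mathcal P_i=\mathcal N(\mu_i,\Sigma_i)$. We write $W_2$ for the Wasserstein-2 distance and
$$S_i:=\sum_{j=1}^i\frac1{M_j},\qquad 0\le i\le\infty .$$

**Theorem 2.1** (Main theorem: Gaussian fitting [Ott26, Theorem 3.4.1]). *Almost surely, $\mu_i$ and $\Sigma_i$ converge to finite limits $\mu_\infty$ and $\Sigma_\infty\succeq0$, and*
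$$W_2(\mathcal P_0,\mathcal P_i)\to W_2(\mathcal P_0,\mathcal P_\infty),\qquad \mathcal P_\infty:=\mathcal N(\mu_\infty,\Sigma_\infty).$$

*(i) If $S_\infty<\infty$, all three sequences converge in $L^2$, their limits lie in $L^2$, and $\mathbb P(\Sigma_\infty=0)<1$.*

*(ii) If $S_\infty=\infty$, neither $\mu_i$ nor $W_2(\mathcal P_0,\mathcal P_i)$ converges in $L^2$, and $\mathbb P(\Sigma_\infty=0)=1$.*

The only martingale result we use is Doob's theorem: a real martingale bounded in $L^1$ converges almost surely to a finite limit, and one bounded in $L^2$ also converges in $L^2$ [Wil91, Chapters 11 and 12].

### 2.2.1 Reduction to one dimension

Fix $v\in\mathbb R^d$ and set
$$m_i:=v^\top(\mu_i-\mu_0),\qquad s_i:=\sqrt{v^\top\Sigma_iv}.$$
Apply $p\mapsto v^\top(p-\mu_0)$ to the samples of round $i$. Given $\mathcal F_{i-1}$, this produces independent $\mathcal N(m_{i-1},s_{i-1}^2)$ variables with sample mean $m_i$ and unbiased sample variance $s_i^2$. The classical laws of these statistics give, conditionally on $\mathcal F_{i-1}$,
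$$m_i\sim\mathcal N\Big(m_{i-1},\frac{s_{i-1}^2}{M_i}\Big),\qquad
s_i^2\sim s_{i-1}^2\,\frac{\chi^2_{M_i-1}}{M_i-1}. \tag{2.1}$$
This also holds when $s_{i-1}=0$. Since $\chi_k^2/k$ has mean $1$ and variance $2/k$, induction shows that $m_i$ and $s_i^2$ are square-integrable martingales, with
$$\mathbb E m_i^2=s_0^2S_i,\qquad
\mathbb E s_i^4=s_0^4\prod_{j=1}^i\Big(1+\frac2{M_j-1}\Big)\le s_0^4e^{4S_i}. \tag{2.2}$$

### 2.2.2 Behaviour of $s_i$ and $m_i$

The following estimate is due to Gurland [Gur56]. We write his variance-bound argument as an application of Cauchy–Schwarz.

**Lemma 2.2** (Bias of the standard deviation). *If $M\ge2$, $k=M-1$ and $\xi\sim\chi_k^2/k$, then $\mathbb E\sqrt\xi\le1-\frac1{4M}$.*

*Proof.* Put $a=\mathbb E\sqrt\xi$. The density of $\xi$ is proportional to $x^{k/2-1}e^{-kx/2}$, so integration by parts gives $\mathbb E\xi^{3/2}=(1+1/k)a$. Hence
$$\frac{a^2}{k^2}=\operatorname{Cov}(\xi,\sqrt\xi)^2\le\operatorname{Var}(\xi)\operatorname{Var}(\sqrt\xi)=\frac2k(1-a^2).$$
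Rearranging yields $a^2\le1-\frac1{2M-1}\le\big(1-\frac1{4M}\big)^2$. □

**Proposition 2.3** (Telescoping bounds). *With $r_i:=\sqrt{m_i^2+s_i^2}$, we have*
$$\sum_{i\ge1}\frac{\mathbb E s_{i-1}}{M_i}\le4s_0
\qquad\text{and}\qquad
\sup_i\mathbb E r_i\le3s_0 .$$

*Proof.* By (2.1) and Lemma 2.2,
$$\frac{\mathbb E s_{i-1}}{M_i}\le4(\mathbb E s_{i-1}-\mathbb E s_i).$$
Summing proves the first bound. By (2.1) and $s_{i-1}\le r_{i-1}$,
$$\mathbb E[r_i^2\mid\mathcal F_{i-1}]=r_{i-1}^2+\frac{s_{i-1}^2}{M_i}\le\Big(r_{i-1}+\frac{s_{i-1}}{2M_i}\Big)^2 .$$
Jensen's inequality gives $\mathbb E r_i\le\mathbb E r_{i-1}+\mathbb E s_{i-1}/(2M_i)$. Since $r_0=s_0$, the second bound follows from the first. □

### 2.2.3 Proof of the main theorem

*Proof of Theorem 2.1.* **Step 1: Almost sure convergence.** For every $v$, the martingales $m_i$ and $s_i^2$ are bounded in $L^1$, because $\mathbb E|m_i|\le3s_0$ and $\mathbb E s_i^2=s_0^2$. They therefore converge almost surely. The finitely many choices $v=e_a$ and $v=e_a+e_b$ determine all entries of $\mu_i-\mu_0$ and $\Sigma_i$ linearly. Thus $\mu_i\to\mu_\infty$ and $\Sigma_i\to\Sigma_\infty\succeq0$.

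Couple any two Gaussians by writing each as $\mu+\Sigma^{1/2}Z$ with the same standard normal $Z$. Together with the triangle inequality, this gives
$$\big|W_2(\mathcal P_0,\mathcal P_i)-W_2(\mathcal P_0,\mathcal P_\infty)\big|^2
\le\|\mu_i-\mu_\infty\|^2+\|\Sigma_i^{1/2}-\Sigma_\infty^{1/2}\|_F^2 . \tag{2.3}$$
The right side tends to zero almost surely, by continuity of the matrix square root.

**Step 2: The case $S_\infty<\infty$.** By (2.2), both martingales are bounded in $L^2$, so $\mu_i$ and $\Sigma_i$ converge in $L^2$. In particular, $\mathbb E\Sigma_\infty=\Sigma_0\ne0$, whence $\mathbb P(\Sigma_\infty=0)<1$.

The last term of (2.3) is at most $2\operatorname{tr}\Sigma_i+2\operatorname{tr}\Sigma_\infty$. It is therefore bounded in $L^2$ and uniformly integrable, so its expectation tends to zero. Hence the distances converge in $L^2$. Taking $i=0$ in (2.3) shows that their limit lies in $L^2$.

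**Step 3: The case $S_\infty=\infty$.** By Proposition 2.3, $\sum_i s_{i-1}/M_i<\infty$ almost surely. Since $s_i$ converges and $\sum_i1/M_i=\infty$, its limit is zero. Taking $v=e_1,\dots,e_d$ gives $\operatorname{tr}\Sigma_\infty=0$, so $\Sigma_\infty=0$.

Finally, $W_2$ is at least the distance between the means. By (2.2),
$$\mathbb E\,W_2(\mathcal P_0,\mathcal P_i)^2\ge\mathbb E\|\mu_i-\mu_0\|^2=S_i\operatorname{tr}\Sigma_0\to\infty ,$$
so neither sequence converges in $L^2$. □

*Remark* 2.4. The first moment of the distance stays bounded even in case (ii). Let $v$ range over an orthonormal eigenbasis of $\Sigma_0$, and write $r_i(v)$ to show the dependence on $v$. Then $W_2(\delta_{\mu_0},\mathcal P_i)^2=\sum_v r_i(v)^2$. The triangle inequality and Proposition 2.3 give
$$\mathbb E\,W_2(\mathcal P_0,\mathcal P_i)\le\sum_v\big(r_0(v)+\mathbb E r_i(v)\big)\le4\operatorname{tr}\big(\Sigma_0^{1/2}\big).$$

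# 3 In-context learning

## 3.1 Relation to existing work

The interpretation of the model below as preconditioned gradient descent is due to Ahn et al. [Ahn+23]. Gatmiry et al. [Gat+24] study its weight-tied version. Lemma 3.1 is known [Ott26, Proposition 2.4.16], and we include its short proof.

We keep Ott's plan of first making the symmetric part scalar and then eliminating the skew parameter. Ott carries out these steps through the stationarity equations, whereas we compare values of the loss directly. The positivity of $G$ in Lemma 3.2 is a pointwise counterpart of an inequality verified symbolically in [Ott26, Lemma 2.5.4].

## 3.2 Model, data, and loss

Let $n\ge1$, and let $x^{(1)},\dots,x^{(n+1)},w_*$ be independent $\mathcal N(0,I_2)$ vectors. Let $X$ have columns $x^{(j)}$, and put $y_{\rm test}=w_*^\top x^{(n+1)}$. For $A\in\mathbb R^{2\times2}$, the weight-tied linear transformer computes
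$$Z_0=\begin{bmatrix}X\\ w_*^\top XM\end{bmatrix},\qquad
Z_{\ell+1}=Z_\ell+\frac1nPZ_\ell M(Z_\ell^\top QZ_\ell),$$
where $M=\operatorname{diag}(I_n,0)$, $P=\operatorname{diag}(0,0,1)$ and $Q=-\operatorname{diag}(A,0)$. The in-context loss after two layers is
$$f_I(A):=\mathbb E\big(-[Z_2]_{3,n+1}-y_{\rm test}\big)^2 .$$
It is convenient to minimise $f(A):=\frac12f_I(-nA^\top)$ instead.

**Lemma 3.1** (Simplification of the loss). *With $W=XMX^\top$, we have $f(A)=\frac12\mathbb E\|(I+AW)^2\|_F^2$.*

*Proof.* A layer with weight $A$ fixes the first two rows and sends the last row $Y$ to $Y-\frac1nYMX^\top AX$. By induction, the last row of $Z_\ell$ is
$$w_\ell^\top X-(0,\dots,0,y_{\rm test}),\qquad w_\ell:=\big(I-\tfrac1nA^\top W\big)^\ell w_* .$$
The prediction error is thus $-w_2^\top x^{(n+1)}$. Averaging its square over $x^{(n+1)}$ and $w_*$ gives $\|(I-\frac1nA^\top W)^2\|_F^2$. Now replace $A$ by $-nA^\top$. □

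## 3.3 Emergence of the skew-symmetric component

### 3.3.1 Reduction to scaled rotations

Write
$$A_{x,k}:=\begin{bmatrix}x&k\\-k&x\end{bmatrix}.$$

**Lemma 3.2** (Comparison). *If $A$ is not of this form, then $f(A)>f(A_{x,k})$ for some real $x,k$.*

*Proof.* **Step 1: Complex notation.** Identify $\mathbb R^2$ with $\mathbb C$. Every real matrix $B$ acts as $z\mapsto\lambda z+\nu\bar z$, with
$$\operatorname{tr}B=2\operatorname{Re}\lambda,\qquad \det B=|\lambda|^2-|\nu|^2,\qquad \tfrac12\|B\|_F^2=\det B+2|\nu|^2 .$$
The coefficient of $\bar z$ in $B^2$ is $2\nu\operatorname{Re}\lambda$, so
$$\tfrac12\|B^2\|_F^2=(\det B)^2+8(\operatorname{Re}\lambda)^2|\nu|^2. \tag{3.1}$$

Write $Az=\alpha z+\beta\bar z$, and put
$$x=\operatorname{Re}\alpha,\qquad b=|\beta|^2,\qquad \delta=\det A=|\alpha|^2-b .$$
The hypothesis says that $b>0$.

If $\zeta_j\in\mathbb C$ represents $x^{(j)}$, then $Wz=tz+u\bar z$, where $t=\frac12\sum_{j\le n}|\zeta_j|^2$ and $u=\frac12\sum_{j\le n}\zeta_j^2$. Put
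$$r=|u|,\qquad \Delta=\det W=t^2-r^2\ge0,\qquad y=xt .$$
Almost surely $r>0$. By rotation invariance, the argument of $u$ is uniform given $(t,r)$.

**Step 2: Averaging over the argument.** Write $u\bar\beta=c+ic'$. For $B=I+AW$, we have $\lambda=1+\alpha t+\beta\bar u$ and $\nu=\alpha u+\beta t$. Therefore
$$\operatorname{Re}\lambda=1+y+c,\qquad \det B=1+2y+2c+\delta\Delta,$$
$$|\nu|^2=|\alpha|^2r^2+bt^2+2yc-2tc'\operatorname{Im}\alpha .$$
Given $(t,r)$, the mean of $c^2$ is $br^2/2$, while $cc'$ and all monomials of odd degree in $(c,c')$ have mean zero. The conditional mean of (3.1) is thus
$$(1+2y+\delta\Delta)^2+2br^2+\big(8(1+y)^2+4br^2\big)\big(|\alpha|^2r^2+bt^2\big)+16y(1+y)br^2 .$$
Since $|\alpha|^2r^2+bt^2=\delta r^2+b(2r^2+\Delta)$, we obtain $f(A)=\mathbb E[\Phi(\delta)+bG]$, where
$$\begin{aligned}
\Phi(\delta)&:=(1+2y+\delta\Delta)^2+8(1+y)^2r^2\delta,\\
G&:=2r^2(4y+3)^2+8(1+y)^2\Delta+4r^2\big(|\alpha|^2r^2+bt^2\big)>0 .
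\end{aligned}$$
The same calculation with $b=0$ gives
$$f(A_{x,k})=\mathbb E\,\Phi(x^2+k^2). \tag{3.2}$$

**Step 3: Comparison.** If $\delta\ge x^2$, choose $k^2=\delta-x^2$. Then $f(A)-f(A_{x,k})=b\,\mathbb EG>0$.

Otherwise $0<x^2-\delta\le b$, and we choose $k=0$. We have
$$\Phi'(x^2)=2\Delta\big((1+y)^2-x^2r^2\big)+8(1+y)^2r^2 .$$
Dropping nonnegative terms and using $x^2\Delta+2|\alpha|^2r^2\ge y^2$ gives
$$G-\Phi'(x^2)\ge2r^2\big[(4y+3)^2-4(1+y)^2+y^2\big]=2r^2\big[(3y+2)^2+(2y+1)^2\big]>0 .$$
As $\Phi$ is convex, $\Phi(x^2)-\Phi(\delta)\le(x^2-\delta)\Phi'(x^2)<bG$. Taking expectations yields $f(A_{x,0})<f(A)$. □

### 3.3.2 Reduction to one variable

Set $N=n+2$ and $\gamma=N(n^2-1)$, and define
$$\begin{aligned}
q(x)&=8N(n+3)x^2+(n+7)(2Nx+1),\\
p(x)&=q(x)+\gamma x^2=N(n^2+8n+23)x^2+(n+7)(2Nx+1),\\
H_n(x)&=N(n^2+16n+47)x^3+3N(n+7)x^2+3(n+3)x+1,\\
R_n(x)&=32N(n+3)^2x^3+12N(n+3)(n+7)x^2+(n+3)(19n+61)x+7n+25 .
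\end{aligned}$$
The last three are Ott's polynomials, with their coefficients factored.

To evaluate (3.2), note that $2t\sim\chi^2_{2n}$, so $\mathbb Et^j=n(n+1)\cdots(n+j-1)$. Gram–Schmidt on the two rows of $[x^{(1)}\cdots x^{(n)}]$ writes $\Delta$ as a product of independent $\chi_n^2$ and $\chi_{n-1}^2$ variables, with $\chi_0^2=0$. Hence
$$\mathbb E\Delta=n(n-1),\qquad \mathbb E\Delta^2=n\gamma,\qquad \mathbb Er^2=2n .$$
The length and direction of a standard Gaussian vector are independent, so $W/t$ is independent of $t$. For $V=\Delta$ or $V=r^2$, it follows that
$$\mathbb E[tV]=N\,\mathbb EV,\qquad \mathbb E[t^2V]=N(n+3)\,\mathbb EV .$$
Substituting into (3.2), with $\delta=x^2+k^2$, gives
$$\frac{f(A_{x,k})-1}{n}=4x+4(n+1)x^2+2q(x)\delta+\gamma\delta^2=h(x)+2p(x)k^2+\gamma k^4. \tag{3.3}$$
Here $h(x):=4x+4(n+1)x^2+2x^2q(x)+\gamma x^4$, and $h'=4H_n$.

The quartic $h$ is convex because $f(xI)=\frac12\mathbb E\operatorname{tr}(I+xW)^4$, and a convex quartic is strictly convex. Thus $H_n$ has a unique real root $x_{\rm diag}$, which minimises $h$. By (3.3), adding a skew part can lower the loss only where $p$ is negative.

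**Lemma 3.3** (Sign of $p$).

*(a) If $n\le9$, then $p\ge0$ everywhere. If $n=1$, then $p>0$ everywhere.*

*(b) We have $p(x_{\rm diag})<0$ if and only if $n\ge15$.*

*(c) If $p(x)<0$, then $R_n'(x)<0$.*

*Proof.* At $x=0$, both $p$ and $H_n$ are positive. For $x\ne0$, substitute $x=-1/(N(1+v))$ to obtain
$$(1+v)^2p(x)=(n+7)v^2-\frac{n-9}N,$$
$$N^2(1+v)^3H_n(x)=N^2v^3-3Nv^2+9Nv-19=:C(v).$$
The first identity proves (a). Assume from now on that $n\ge10$. Then $p(x)<0$ is equivalent to $|v|<\varepsilon$, where
$$\varepsilon:=\sqrt{\frac{n-9}{N(n+7)}} .$$

(b) Since $C(0)<0$ and $C'(v)=3N(Nv^2-2v+3)>0$, the unique root of $C$ is positive. Hence $p(x_{\rm diag})<0$ exactly when
$$C(\varepsilon)=\frac2{n+7}\big[(5n+27)N\varepsilon-(11n+53)\big]>0,$$
that is, when
$$\frac{(n+2)(n-9)}{n+7}>\Big(\frac{11n+53}{5n+27}\Big)^2. \tag{3.4}$$
The right side lies between $4$ and $5$. The left side increases with $n$, and equals $80/21<4$ at $n=14$ and $126/23>5$ at $n=16$. At $n=15$, the inequality reads $51/11>(109/51)^2$, which holds because $132651>130691$.

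(c) We have $\varepsilon<1/4$, since $N(n+7)-16(n-9)=n^2-7n+158>0$. Thus $p(x)<0$ implies
$$-q(x)>\gamma x^2=\frac{n^2-1}{N(1+v)^2}>\frac{16}{25}(n-2)>\frac{7n-23}{12}.$$
The claim follows from the identity $R_n'=(n+3)(12q+7n-23)$. □

### 3.3.3 Global minimisers

**Theorem 3.4** (Phase transition [Ott26, Theorem 2.5.7]).

- *For $n<15$, the loss $f_I$ has exactly one global minimiser, namely $-nx_{\rm diag}I$.*
- *For $n\ge15$, it has exactly two, namely $-nA_{x^*,k^*}$ and its transpose. Here $x^*\ne0$ is the middle one of the three distinct real roots of $R_n$, and $(k^*)^2=-p(x^*)/\gamma>0$.*

*Proof.* By Lemma 3.2, it suffices to minimise (3.3) and then apply $A\mapsto-nA^\top$.

Let $n\le9$. By Lemma 3.3(a), $2p(x)k^2+\gamma k^4>0$ whenever $k\ne0$. The unique minimiser is therefore $(x_{\rm diag},0)$.

Now let $n\ge10$. For fixed $x$, the unique optimal value of $k^2$ is $\max(-p(x),0)/\gamma$. It remains to minimise the $C^1$ function
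$$g(x):=h(x)-\frac{\max(-p(x),0)^2}{\gamma}.$$
Where $p\ge0$, we have $g'=h'$. On the bounded interval where $p<0$, we have
$$g(x)=4x+4(n+1)x^2-\frac{q(x)^2}\gamma,\qquad g'(x)=-\frac{8R_n(x)}{n^2-1}.$$
By strict convexity of $h$ and Lemma 3.3(c), the continuous function $g'$ is strictly increasing on each piece, and hence on $\mathbb R$. Since $g=h$ for large $|x|$, the derivative $g'$ has exactly one zero $x^*$, which is the unique minimiser of $g$.

If $n<15$, then $p(x_{\rm diag})\ge0$ by Lemma 3.3(b). Hence $g'(x_{\rm diag})=0$, so $x^*=x_{\rm diag}$ and $k=0$.

If $n\ge15$, then $p(x^*)<0$. Otherwise $h'(x^*)=0$, so $x^*=x_{\rm diag}$, contrary to Lemma 3.3(b). Thus $x^*\ne0$ and $k^2=-p(x^*)/\gamma>0$, which gives two minimisers. Finally, $R_n(x^*)=0$ and $R_n'(x^*)<0$. As $R_n$ is a cubic with positive leading coefficient, $x^*$ is the middle one of three distinct real roots. □

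# 4 Conclusion

We have reproved both principal theorems of [Ott26] at full strength.

For Gaussian fitting, the expected decrease of the standard deviation bounds the expected increase of $\sqrt{m_i^2+s_i^2}$. The same estimate therefore yields both the collapse of the variance and the convergence of the mean. It also shows that the expected Wasserstein distance remains bounded for every sequence of sample sizes.

For ICL, the problem reduces to a strictly convex function of one variable, and the threshold is the elementary inequality (3.4). This argument is specific to two layers in dimension two. It does not address the thresholds that Ott observes numerically for larger models.
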